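# THE PRICE OF COHERENCE: REPRESENTATION-INVARIANT DECODERS REDUCE TO ROLLOUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Which efficient decoders depend on a language model only through the law of the text it generates? We answer this for arbitrary adaptive algorithms with exact access to next-token probabilities. Every such *coherent* decoder with $T$ queries can be simulated from the law of a short initial prefix and $T$ independent text rollouts. At horizon $H$, the prefix ends once it has polynomially many tokenizations in $T$ and $H$. For uniformly ambiguous vocabularies, approximate coherence gives an approximate simulation, with a loss independent of $H$. Beyond the prefix, a coherent decoder that outputs only possible texts cannot steer more strongly than best-of-$T$ selection. If it also ignores the names of characters, it soon becomes full sampling. We then determine the cost of exact-marginal, or quotient-first, decoding. The identity is the only local rule with subexponential cost. Every other Hölder rule, including temperature, has query exponent exactly $ha/(h+a)$, where $h$ measures the ambiguity of the vocabulary and $a$ is the rule's maximal cross-entropy. Every discontinuous rule, including nucleus sampling, has exponent exactly $h$. Both exponents hold at every total-variation error in $(0,1)$.

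## 1 INTRODUCTION

Two models can generate the same text law while spreading its mass differently over tokenizations. Temperature and truncation then produce different texts. Anonymous (2026) isolates this effect and proposes *representation coherence* as a design requirement. That paper establishes two endpoints. A decoder that commutes with every coarse-graining must be full sampling. A decoder that is given the quotient can aggregate first and then apply any rule.

The second endpoint is cheap there because the model never sees which child of an outcome was drawn. A real model reads its own tokenization, so the quotient from token strings to text is nonlocal. That paper leaves nonlocal quotients as a separate problem. Exact marginalization over tokenizations is #P-hard (Geh et al., 2024), but this does not decide what a *sampler* can do. Full sampling is coherent and computes no marginal. Some combination of lookahead, backtracking and resampling might have given a coherent form of truncation as well.

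We show that none does. **Beyond a short prefix, a coherent decoder gains nothing from next-token probabilities or from control of the context.** It can be replaced by an algorithm that only reads independent completions. This holds for every text law, and it assumes nothing about how the decoder works or what it is meant to compute. Thus the identity-only phenomenon returns when the quotient is fully known, provided the decoder must be efficient.

The proof alternates two operations. Coherence lets us change the representation while fixing the text law. The query limit lets us change the text law inside a representation that conceals the change. Repeating these operations removes almost all of the text's entropy without changing the decoder's average output.

Our second result gives the exact exponential cost of quotient-first decoding. For temperature, enumerating tokenizations of an initial segment and sampling the remainder is exponentially faster than full enumeration, and its exponent is optimal. For hard truncation, full enumeration already has the optimal exponent.

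## 2 COHERENCE WHEN THE REPRESENTATION IS FED BACK

Let $\Sigma$ be an alphabet of $A\ge2$ characters. A vocabulary is a finite set $V$ of tokens with a spelling map $\varphi:V\to\Sigma^+$, extended by concatenation. Each character has a designated *plain* token that spells it. Write $\tau(u)$ for the number of token strings that spell exactly $u$. Then
$$\tau(uv)\ge\tau(u)\tau(v)\ge\tau(u),\qquad \tau(ui)\le |V|\,\tau(u)\quad(i\in\Sigma). \tag{1}$$
This covers byte-level subword vocabularies. It also covers the $m$-fold refinement $V=\Sigma\times\{1,\dots,m\}$, with children now fed back to the model.

Fix a horizon $H\ge2$. A *model* $\mu$ assigns a next-token law $\mu(\cdot\mid x)$ to every token string $x$ with $|\varphi(x)|<H$. Its *text law* $P_\mu$ is the law of the first $H$ generated characters. For a law $P$ on $\Sigma^H$, we write $P(u)$ for a prefix probability, $P(\cdot\mid u)$ for the conditional law given that prefix, and $P_u$ for the next-character law.

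A *$T$-query decoder*, with $T\ge1$, is a randomized algorithm with finitely many possible outputs. It adaptively chooses at most $T$ strings $x$ and receives the exact vectors $\mu(\cdot\mid x)$. It knows $\varphi$, and its computation is unrestricted. Its output law is $Q_\mu$. With TV denoting total variation, the decoder is *$\varepsilon$-coherent* if
$$P_\mu=P_\nu\quad\Longrightarrow\quad \mathrm{TV}(Q_\mu,Q_\nu)\le\varepsilon. \tag{2}$$

The next fact is the covering construction of Vieira et al. (2025).

**Proposition 2.1 (Enumeration).** *For nonempty $u$, querying all tokenizations of all proper prefixes of $u$ determines $P_\mu(u)$. If this is positive, each independent sample from $P_\mu(\cdot\mid u)$ then costs at most $H$ queries.*

*Proof.* The text begins with $u$ exactly when the token string has a prefix $xv$, with $v\in V$, such that $\varphi(x)$ is a proper prefix of $u$ and $\varphi(xv)$ extends $u$. This prefix is unique, and its probability is a product of queried entries. Sum these probabilities to get $P_\mu(u)$. To sample, choose $xv$ in proportion to its probability and continue generating. □

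A *cut* $F$ is a set of strings containing exactly one prefix of each $y\in\Sigma^H$. An *$F$-sampler with $T$ rollouts* is given the numbers $(P(u))_{u\in F}$. It may then make $T$ adaptive requests, each for an independent sample from some $P(\cdot\mid u)$ with $u\in F$ and $P(u)>0$. It never sees a token.

If all strings in $F$ have length at most $t$, Proposition 2.1 implements an $F$-sampler as an exactly coherent decoder with at most $|V|^t+TH$ queries.

## 3 COHERENT DECODERS REDUCE TO ROLLOUTS

### 3.1 WHICH DECODERS CAN BE COHERENT?

Call the vocabulary *uniformly ambiguous* if, for some integer $c$, every string of length $c$ has at least $A^2$ tokenizations. By (1), it suffices that every string of some fixed length has two. For the $m$-fold refinement with $m\ge2$, take $c=\lceil2\log_mA\rceil$.

**Theorem 3.1 (Normal form).** *Consider any $\varepsilon$-coherent $T$-query decoder. Let $0<\eta<1$ and $B=\lceil7H^3T^2/\eta\rceil$. In each case below there is an $F$-sampler with $T$ rollouts whose output law $S_F(P)$ satisfies*
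$$\mathrm{TV}\big(Q_\mu,S_F(P_\mu)\big)\le\Delta\qquad\text{for every model }\mu. \tag{3}$$

*(a) For any vocabulary, let $F$ cut each text at its first prefix with at least $AB^2$ tokenizations, or at its end if there is none. Then $\Delta=H\varepsilon+\eta$.*

*(b) For a uniformly ambiguous vocabulary, let $F=\Sigma^t$, where*
$$t=\min\Big\{H,\ 3c\big\lceil c\lceil\log_2H\rceil\log_AB\big\rceil\Big\}=O\big(\log H\cdot\log(TH/\eta)\big).$$
*Then $\Delta=(3c+1)\varepsilon+\eta$.*

*Proof idea.* Let the tokenization of one stretch of text act as a key into a random table that stores the next stretch. If keys greatly outnumber possible values, this can be done without changing the text law. Each lookup then reveals essentially one independent sample. The decoder therefore cannot notice when the stored law is replaced by a sparse empirical law.

One such step is insufficient, because tokenization may carry fewer bits per character than the text. But the sparse law is cheaper to store. Coherence lets us move to a new representation and repeat. Eventually the tokenization of a short prefix stores the entire continuation. Section A gives the complete proof. □

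For uniformly ambiguous vocabularies, the cut in (a) has depth $O(\log(TH/\eta))$. Together with Proposition 2.1, this gives a characterization. *Up to inverse-polynomial error, the exactly coherent polynomial-query decoders are precisely the algorithms that read the law of the first $O(\log H)$ characters and polynomially many rollouts from those prefixes.*

Part (a) also applies when only some strings are ambiguous. Ordinary text is highly ambiguous: Geh et al. (2024) count more than $10^{267}$ tokenizations of their own abstract.

### 3.2 COHERENCE CAPS STEERING AT BEST-OF-$T$

Suppose the decoder outputs a text. Call it *valid* if, on every model, it almost surely outputs a text of positive probability.

**Corollary 3.2 (Amplification bound).** *Take $F,\Delta$ from either part of Theorem 3.1. For $E\subseteq\Sigma^H$, let*
$$\lambda(E)=\max\{P_\mu(E\mid u):u\in F,\ P_\mu(u)>0\}.$$
*If the decoder is valid, then*
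$$Q_\mu(E)\le T\lambda(E)+\Delta. \tag{4}$$
*If instead it outputs an impossible text with probability at most $\varepsilon'$ on every model, then*
$$Q_\mu(E)\le\Big(T+\max_{u\in F}\tau(u)\Big)\lambda(E)+\Delta+\varepsilon'.$$

By (1), the last maximum is at most $|V|AB^2$ in case (a) and $|V|^t$ in case (b). Selecting among $\lfloor T/H\rfloor$ samples amplifies a sufficiently rare event by about that many times. So (4) is tight up to the cost of one rollout.

The event $E$ is arbitrary. It may describe a constraint, a high reward, or the absence of tail characters. Stepwise decoders routinely amplify such events by $e^{\Omega(H)}$, and the corollary says that doing so beyond the cut requires dependence on the representation.

The bound applies to every model, including easy ones. Suppose characters are independent with law $r$, and the goal is to produce frequencies $r'\ne r$. In case (b), if $\log T=o(H/\log H)$, a valid $\varepsilon$-coherent decoder succeeds with probability at most $\Delta+e^{-\Omega(H)}$. This remains true on the model that emits only plain tokens.

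### 3.3 A SUPPLIED QUOTIENT STILL LEADS TO FULL SAMPLING

A *relabeling* $\psi$ permutes the children of each node of the prefix tree, possibly differently at different nodes. Call a decoder *$\varepsilon$-neutral* if $P_\nu=\psi_\#P_\mu$ implies $\mathrm{TV}(Q_\nu,\psi_\#Q_\mu)\le\varepsilon$. Taking $\psi$ to be the identity gives (2). Neutrality is the symmetry of methods that use only text probabilities, such as character-level temperature, truncation or beam search with random tie-breaking.

**Corollary 3.3 (Eventual full sampling).** *In case (b), suppose the decoder is valid and $\varepsilon$-neutral, and let $P=P_\mu$. Let $C$ cut each text at its first prefix $v$ with $|v|\ge t$ and $P(v)\le P(v_{1:t})\,\eta/T^2$, or at its end if there is none. Then $Q_\mu$ is within $(3c+2)\varepsilon+2\eta$ in TV of a mixture of the laws $P(\cdot\mid v)$, $v\in C$.*

Such a decoder can act on the first $t$ characters and on about $\log(T^2/\eta)$ further nats of surprisal. The rest of its output is an unmodified sample.

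## 4 QUOTIENT-FIRST DECODING: EXACT QUERY EXPONENTS

A *local rule* is a map $D$ from laws on $\Sigma$ to laws on $\Sigma$ with $\operatorname{supp}D(p)\subseteq\operatorname{supp}p$. Its quotient-first path law is
$$P^D(y)=\prod_{k=1}^H D(P_{y_{<k}})(y_k).$$
Let $T_H(D,\varepsilon)$ be the least number of queries that achieves $\mathrm{TV}(Q_\mu,P_\mu^D)\le\varepsilon$ on every model. Define
$$M_s=\max_{|u|=s}\tau(u),\qquad h=\lim_{s\to\infty}\frac{\log M_s}{s},\qquad \chi(p)=\sum_iD(p)_i\log\frac1{p_i},\qquad a=\sup_p\chi(p).$$
By (1) and Fekete's lemma, $h$ exists and $M_s\le e^{hs}$. We have $h>0$ as soon as $V$ contains a token that is not plain. The uniform law shows that $a\ge\log A$.

**Theorem 4.1 (Sharp exponents).** *Fix a vocabulary with $h>0$, a local rule $D$, and $0<\varepsilon<1$. Then*
$$\lim_{H\to\infty}\frac{\log T_H(D,\varepsilon)}H=
\begin{cases}
0,& D\text{ is the identity},\\[2pt]
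\dfrac{ha}{h+a},& D\text{ is Hölder continuous and not the identity},\\[8pt]
h,& D\text{ is discontinuous}.
\end{cases} \tag{5}$$
*For every remaining rule, the lower and upper limits lie in $[ha/(h+a),\,h]$, where the fraction means $h$ if $a=\infty$. In particular, only the identity has subexponential cost.*

*Key argument.* Enumeration decodes $s$ characters at cost about $e^{hs}$. About $e^{a(H-s)}$ rollouts from that prefix estimate all the conditionals that a Hölder rule is likely to visit. Balancing these costs gives the middle exponent.

The matching lower bound must also defeat algorithms that exploit collisions between rollouts. Every nonidentity rule raises the probability of some character. We randomly mix nodes where the rule promotes that character with nodes where the character is forced. Agreement among samples is evidence for a forced node, so selecting collisions moves the output in the wrong direction. For a discontinuous rule, one hidden tokenization can move the text law across a jump. Section B gives the constructions. □

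Temperature, $D(p)_i\propto p_i^\alpha$, is Hölder for all $\alpha>0$. For $\alpha>1$, $\chi(p)$ is at most the entropy of $p$, so $a=\log A$. Nontrivial top-$p$, top-$k$ and min-$p$ jump where their retained sets change.

For example, the $A$-fold refinement has $A^{2H}$ token paths. Sharpening by temperature costs $A^{H/2+o(H)}$ queries, and nucleus sampling costs $A^{H+o(H)}$.

## 5 RELATED WORK AND SCOPE

**Contribution in context.** The coherence requirement and the quotient-first formulation come from Anonymous (2026). Its identity-only proposition, related to Bartels (2004), concerns decoders that do not know the quotient. Our results concern decoders that know it and have a query budget.

Cao & Rimell (2021) and Chirkova et al. (2023) study marginalization over tokenizations. Geh et al. (2024) prove exact marginalization #P-hard, and Vieira et al. (2025) give exact enumeration and beam approximations. Wolf et al. (2026) observe that token-level sampling adjustments act on tokenization entropy. We know of no earlier characterization of invariant decoders, or of matching query exponents for character-level rules.

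**Relation to oracle models and proof techniques.** Rege (2026) shows that choosing prefixes can be exponentially stronger than drawing rollouts. Theorem 3.1 shows that coherence removes this advantage beyond a short prefix. Price et al. (2026) embed sample lower bounds in autoregressive oracles for TV estimation. Integer powers of a law can be sampled from independent draws at the collision scale (arXiv:2612.47133), which agrees with the $T^{-2}$ threshold in Corollary 3.3.

Replacing a law by a small empirical law is the small-range technique of Zhandry (2012). Chailloux (2019) combines it with symmetry to simulate quantum query algorithms. Our alternation of exact equivalences and undetectable changes is modeled on hybrid arguments for obfuscation (Sahai & Waters, 2014). Deriving a normal form from an invariance parallels the canonical testers of Goldreich & Trevisan (2003).

**Limitations.** We count queries and do not treat algorithms that inspect model weights. Coherence is required on all models over the vocabulary, including ones that use noncanonical tokenizations adversarially. Efficient byte-level decoding under canonicality restrictions (Phan et al., 2025; Hayase et al., 2026) is therefore consistent with our results, which show that some restriction is necessary. The exponent $h$ for discontinuous rules uses near-ties. Smoothing the rule can lower the exponent, but leaves it at least $h\log A/(h+\log A)$. We make no empirical claim about trained models.

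## 6 CONCLUSION

When a model reads its own representation, a coherent decoder reduces to reading a short prefix exactly and processing independent rollouts. Every nontrivial quotient-first rule has exponential cost, and (5) gives the exponent for temperature and for the standard truncation rules. An efficient decoder that steers more strongly than sample selection must depend on the representation or assume something about the model.

## A PROOFS OF THE NORMAL FORM AND ITS CONSEQUENCES

Fix the decoder and put $N=TH$, so that $7HN^2/B\le\eta$. Let $\mathcal Q(P)$ be the set of mixtures of laws $Q_\nu$ with $P_\nu=P$. By (2) and convexity, any two members of $\mathcal Q(P)$ are within $\varepsilon$ in TV.

### A.1 LAYOUTS AND TABLE MODELS

A *layout* $\mathcal L$ divides each text into consecutive nonempty blocks. The blocks are alternately *open* and *sealed*, starting with an open one. Whether a block ends at a given position must depend only on the prefix up to that position.

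Given $P$ and $\mathcal L$, a *table model* repeats two steps until the text is complete.

1. Draw the next open block $z$ from its conditional law under $P$, given the text so far. Emit a uniformly random tokenization of $z$.
2. Call the whole token string $x$ emitted so far a *key*. Draw the next sealed block from a stored law $R_x$, and emit it in plain tokens.

Each entry $R_x$ is supported on blocks that have positive probability under $P$ after $\varphi(x)$. The model's next-token laws are the conditional laws of this process, with one fixed default at histories of probability zero. Keys that differ only in the tokenization of their last open block $z$ form a *group*, of size $\tau(z)$.

A query can be answered by reading its token string from left to right, stopping with the default if the probability becomes zero. This uses only the open-block laws at prefixes reached with positive probability, and the entries at keys that are prefixes of the query. A run of the decoder therefore reads at most $N$ entries.

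Now let each $R_x$ be a point mass at an independent draw from the sealed-block law of $P$ after $\varphi(x)$. Write $S_{\mathcal L}(P)$ for the decoder's output law, averaged over this random table.

For a cut $F$, let $\mathcal L_F$ make the prefix in $F$ open and the rest sealed, and put $S_F=S_{\mathcal L_F}$. In this layout each query reads at most one entry. Drawing entries when they are first read shows that $S_F(P)$ is the output law of an $F$-sampler with $T$ rollouts. This is the sampler in Theorem 3.1.

### A.2 CHANGING THE REPRESENTATION AND CHANGING THE LAW

Say that $\mathcal L$ *has capacity for* $P$ if the following holds. Whenever an open block $z$ ends at a prefix $v$ with $|v|<H$ and $P(v)>0$, and $K$ sealed blocks have positive probability after $v$, we have $\tau(z)\ge BK$.

**Lemma A.1 (Exact representation).** *If $\mathcal L$ has capacity for $P$, then $S_{\mathcal L}(P)$ is within $2N^2/B$ of a member of $\mathcal Q(P)$.*

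*Proof.* Consider a group, with $z,v,K$ as above. Partition $[0,1)$ into $K$ intervals whose lengths are the sealed-block probabilities. Let $f$ map each interval to its block.

Also partition $[0,1)$ into $\tau(z)$ equal cells. Assign the cells to the keys of the group by a uniformly random bijection, independently across groups. Let $R_x$ be the law of $f(U)$ for $U$ uniform in the cell of $x$.

For every bijection, the entries of a group average to the sealed-block law of $P$. Given the earlier tokens and $z$, the key is uniform in its group. Hence each open block and the following sealed block have their correct joint law, given all earlier tokens. The text law is therefore exactly $P$, and the averaged output law belongs to $\mathcal Q(P)$.

Couple this experiment with the one defining $S_{\mathcal L}(P)$. When a key is first read, draw $U$ uniformly from $[0,1)$. The independent table stores the point mass at $f(U)$. The exact table assigns the cell containing $U$ if that cell is unused, and otherwise a uniformly chosen unused cell. This generates a uniform bijection.

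The two entries agree unless the cell was already used or $f$ is nonconstant on it. There are at most $N+K$ such cells. Each read thus fails with probability at most $(N+K)/(BK)\le2N/B$. Sum over at most $N$ reads. □

To *thin $P$ along $\mathcal L$*, consider each prefix of positive probability at which a sealed block begins. Independently for each such prefix, draw a list of $B$ independent blocks from the sealed-block law. Replace that law by the empirical law of the list, and keep all open-block conditionals. The resulting random law $P'$ has $\operatorname{supp}P'\subseteq\operatorname{supp}P$, so capacity for $P$ implies capacity for $P'$.

**Lemma A.2 (Thinning is undetectable).** *We have*
$$\mathrm{TV}\big(S_{\mathcal L}(P),\,\mathbb E S_{\mathcal L}(P')\big)\le N^2/(2B).$$
*If the first open block of every text extends its prefix in $F$, then also*
$$\mathrm{TV}\big(S_F(P),\,\mathbb E S_F(P')\big)\le N^2/(2B).$$

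*Proof.* A sealed block is drawn from $P'$ by choosing a uniform index in $\{1,\dots,B\}$ and reading that element of the relevant list. Until an index repeats, every element read is a fresh draw from the corresponding conditional of $P$. Among $N$ indices, a repeat has probability at most $N^2/(2B)$.

The first experiment uses at most $N$ indices, and the open-block laws it consults are unchanged. In the second, $P'(u)=P(u)$ for all $u\in F$, and each of the $T$ rollouts uses at most $H$ indices. In both cases the runs can be coupled to agree until an index repeats. □

### A.3 ALTERNATING THE TWO OPERATIONS

**Proposition A.3.** *Let $0\le J\le H$. Let $\mathcal L_1,\dots,\mathcal L_J$ be layouts whose first open blocks extend the prefixes in $F$, and set $\mathcal L_{J+1}=\mathcal L_F$. Put $P^0=P_\mu$, and obtain $P^j$ by thinning $P^{j-1}$ along $\mathcal L_j$. Suppose that $\mathcal L_j$ always has capacity for $P^{j-1}$, for $1\le j\le J+1$. Then*
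$$\mathrm{TV}\big(Q_\mu,S_F(P_\mu)\big)\le(J+1)\varepsilon+\eta.$$

*Proof.* By Lemma A.1 and coherence,
$$\mathrm{TV}\big(Q_\mu,S_{\mathcal L_1}(P^0)\big)\le\varepsilon+2N^2/B.$$
For $1\le j\le J$, apply Lemma A.2 conditionally on $P^{j-1}$ to get
$$\mathrm{TV}\big(\mathbb ES_{\mathcal L_j}(P^{j-1}),\,\mathbb ES_{\mathcal L_j}(P^j)\big)\le N^2/(2B).$$
Both $\mathcal L_j$ and $\mathcal L_{j+1}$ have capacity for $P^j$. Two applications of Lemma A.1 give
$$\mathrm{TV}\big(\mathbb ES_{\mathcal L_j}(P^j),\,\mathbb ES_{\mathcal L_{j+1}}(P^j)\big)\le\varepsilon+4N^2/B.$$
These steps connect $Q_\mu$ to $\mathbb ES_F(P^J)$. The second part of Lemma A.2, applied $J$ times, connects that law to $S_F(P^0)$ at cost $JN^2/(2B)$. The total is
$$(J+1)\varepsilon+(5J+2)N^2/B\le(J+1)\varepsilon+\eta.\qquad□$$

*Proof of Theorem 3.1(a).* Put $G_0=F$. Obtain $G_{k+1}$ from $G_k$ by replacing each string shorter than $H$ with its $A$ one-character extensions. Then $G_H=\Sigma^H$. Use the layouts $\mathcal L_{G_{H-1}},\dots,\mathcal L_{G_1},\mathcal L_{G_0}$ in this order, so that $J=H-1$.

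When $\mathcal L_{G_k}$ is reached, each member of $G_{k+1}$ has at most $B$ supported completions. Indeed, either it is a full text or its completions were thinned in the preceding step. So each $u\in G_k$ with $|u|<H$ has at most $AB$ supported completions.

Such a $u$ extends a member of $F$ that is shorter than $H$. By (1), $\tau(u)\ge AB^2$. This is the capacity condition, and Proposition A.3 applies. □

*Proof of Theorem 3.1(b).* If $t=H$, there are no sealed blocks and Proposition A.3 applies with $J=0$. Otherwise put $I=\lceil\log_2H\rceil$ and $L=\lceil cI\log_AB\rceil$, so that $t=3cL<H$.

For each $i\ge0$, divide the positions in $(2^it,2^{i+1}t]$ into $3c$ consecutive segments of length $2^iL$. Discard positions beyond $H$. At most $3cI$ segments remain. For $1\le j\le3c$, let $\mathcal L_j$ seal the $j$th segment of every range and leave the other positions open.

Consider the open block preceding a sealed segment of range $i$. If $i=0$, its length is at least $t\ge cL$. If $i\ge1$, it contains $3c-1$ segments, so its length is at least $(3c-1)2^{i-1}L\ge c2^iL$. By (1), in both cases its number of tokenizations is at least
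$$A^{2\cdot2^iL}\ge B\,A^{2^iL}.$$
The sealed segment has at most $A^{2^iL}$ values. Hence $\mathcal L_j$ has capacity for every law.

Thinning along $\mathcal L_j$ leaves the conditional laws of the other segments unchanged at supported prefixes. After all $3c$ thinnings, every segment has at most $B$ supported values given its past. Each supported $u\in\Sigma^t$ therefore has at most $B^{3cI}$ completions, while
$$\tau(u)\ge A^{6L}\ge B^{6cI}\ge B\cdot B^{3cI}.$$
Thus $\mathcal L_F$ has capacity for the final law. Apply Proposition A.3 with $J=3c\le H$. □

### A.4 AMPLIFICATION AND NEUTRALITY

*Proof of Corollary 3.2.* Write $P=P_\mu$, and suppose first that the decoder is valid. We claim that, almost surely, the $F$-sampler outputs either one of its rollouts or a text $y$ whose prefix $u\in F$ has $P(u)>0$ and $P(y\mid u)=1$.

Suppose some other output $y$ occurs with positive probability, together with a particular list of entries read. If $P(u)=0$, then $y$ is impossible in every table model, contradicting validity. Otherwise $u$ has a supported completion different from $y$. Store that completion at every unread key spelling $u$, and fill in the other unread entries arbitrarily. On this model the same run has positive probability, but $y$ is impossible. This contradiction proves the claim.

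Inequality (4) is trivial if $\lambda(E)=1$. If $\lambda(E)<1$, the claim shows that an output in $E$ must be a rollout. Each rollout lies in $E$ with conditional probability at most $\lambda(E)$. A union bound and (3) give (4).

For the second statement, again assume $\lambda(E)<1$. Every table defines a model, so the output is possible in that model except with probability $\varepsilon'$. A possible output $y\in E$ must be stored in the table. Some read entry lies in $E$ with probability at most $T\lambda(E)$. Given the run, the unread entries are independent rollouts, so one of them equals $y$ with probability at most $\tau(u)P(y\mid u)\le\tau(u)\lambda(E)$. Add these bounds and apply (3). □

*Proof of Corollary 3.3.* Choose $\psi$ by drawing an independent uniform permutation at every node. Each $\psi_\#P$ is the text law of a model with plain tokens. By neutrality and (3), $Q_\mu$ is within $\varepsilon+\Delta$ of
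$$\mathbb E\big[\psi^{-1}_\#S_F(\psi_\#P)\big].$$
In this experiment, a request at $u$ is answered by drawing $Y\sim P(\cdot\mid\psi^{-1}u)$ and displaying $\psi Y$.

Condition on the permutations at proper prefixes of members of $C$. These determine $\psi$ on $C$ and on $\Sigma^t$. Let $v_j\in C$ be the prefix of the $j$th draw. Every supported member of $C$ shorter than $H$ has conditional probability at most $\eta/T^2$ given its first $t$ characters. So the probability that some such member occurs twice among the $v_j$ is at most $\eta$.

On a first visit to $v_j$, the permutations at and below $v_j$ are unexposed. The displayed suffix is therefore uniform and independent of the true suffix. Until a repeat occurs, the true suffixes are thus independent of the sampler's view, given the $v_j$, and have laws $P(\cdot\mid v_j)$.

Modify the experiment to output a fresh sample from $P$ at the first repeat. This changes its law by at most $\eta$. If there is no repeat, the claim in the preceding proof leaves two cases. Either the sampler selects a rollout $j$ using only its view, and the output has conditional law $P(\cdot\mid v_j)$. Or the output is the only completion of its length-$t$ prefix, and is then itself a member of $C$. Since $P$ is also a mixture of the laws $P(\cdot\mid v)$, so is the modified output law. The total error is $\varepsilon+\Delta+\eta$. □

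## B PROOF OF THE QUERY EXPONENTS

All asymptotics are for $H\to\infty$, with $V$, $D$ and $\varepsilon$ fixed. The support condition implies that $D$ fixes point masses. For the identity rule, $H$ queries suffice.

**Lemma B.1 (Empirical conditionals).** *Fix $\xi>0$. Let $P$ be a law on $\Sigma^n$ with $n\le H$, and let $\widehat P$ be the empirical law of $W$ independent samples. With probability $1-o(1)$, uniformly in $P$ and $W$, every proper prefix $v$ with $WP(v)\ge e^{\xi H}$ satisfies $\widehat P(v)>0$ and $\mathrm{TV}(\widehat P_v,P_v)\le e^{-\xi H/3}$.*

*Proof.* By the Chernoff bound, at least $e^{\xi H}/2$ samples extend $v$, except with probability $\exp(-e^{\xi H}/8)$. Given such a count, apply Hoeffding's inequality to each subset of $\Sigma$. The TV bound fails with probability at most $2^A\exp(-e^{\xi H/3})$. Take a union bound over at most $A^H$ prefixes. □

### B.1 UPPER BOUNDS

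For any rule, generate the text one character at a time, querying every tokenization of the current prefix. Proposition 2.1 supplies the exact next-character law. The first $s$ characters cost at most $He^{hs}$ queries. Taking $s=H$ gives the upper exponent $h$.

Now suppose $\mathrm{TV}(D(p),D(q))\le C_0\,\mathrm{TV}(p,q)^\gamma$ with $\gamma>0$. Moving the mass $p_i$ to another character and using the support condition gives $D(p)_i\le C_0p_i^\gamma$. Hence both $a$ and $\sup_p\sum_iD(p)_i\log^2(1/p_i)$ are finite.

Fix $\delta>0$, and put $s=\lfloor aH/(h+a)\rfloor$ and $n=H-s$. The decoder has three steps.

1. Decode the first $s$ characters exactly.
2. Draw $W=\lceil e^{an+2\delta H}\rceil$ rollouts from that prefix, using Proposition 2.1.
3. Decode the remaining characters by applying $D$ to the conditionals of the rollouts' empirical law.

Let $P$ be the true law of the last $n$ characters given the prefix. Under $P^D$, each increment $-\log P_{y_{<k}}(y_k)$ has conditional mean at most $a$ and bounded conditional variance. Chebyshev's inequality for the centered martingale gives $P(y)\ge e^{-an-\delta H}$ with probability $1-O(1/H)$.

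Lemma B.1 applies to every proper prefix of such a $y$, with $\xi=\delta$. Couple the true and empirical decoders maximally at each step. Their TV distance is at most $HC_0e^{-\gamma\delta H/3}+o(1)=o(1)$, uniformly in the model.

The query count is at most $He^{hs}+HW$. Letting $\delta\downarrow0$ gives the upper exponent $ha/(h+a)$. □

### B.2 THE LOWER BOUND FOR CONTINUOUS RULES

Let $D$ be continuous and not the identity. Choose a law $r$ and a character $i$ with $d:=D(r)_i>r_i$. Put
$$\beta=\frac{r_i}{1+r_i},\qquad g=\frac{d-r_i}{4(1+r_i)}>0.$$
Fix $p$ with $\chi:=\chi(p)>0$, and fix $0<\delta<\chi/2$. Choose an integer $k_0$ with $k_0\delta>\log A$. Then choose an integer $L\ge2k_0/g$ so large that
$$e^{-2g^2L}+e^{-g^2L/2}+A^{-L}<1-\varepsilon. \tag{6}$$

Let $s$ be least such that $M_s\ge e^{(\chi+2\delta)n}$, where $n=H-s-2L$. Then $n/H\to h/(h+\chi+2\delta)$. Fix $w\in\Sigma^s$ with $\tau(w)=M_s$. We show that $T\le e^{(\chi-2\delta)n}$ queries do not suffice for large $H$.

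**The random model.** Define a random law $P^\theta$ on texts $w\,u\,z\,z'$ as follows.

- The $n$ characters of $u$ are independent with law $p$.
- The string $z$ has length $L$. Every node $(u,z_{<k})$ is independently declared *free* or *forced* by a fair coin. The next character has law $r$ at a free node and equals $i$ at a forced node.
- The string $z'$ is a tag determined by $(u,z)$. Tags are chosen independently and uniformly from $\Sigma^L$.

Here $\theta$ denotes all the coins and tags. Assign an independent sample from $P^\theta$ to each tokenization of $w$. The model emits a uniform tokenization of $w$, followed by the rest of the assigned sample in plain tokens.

Its text law $\widehat P$ is the empirical law of $M_s$ samples from $P^\theta$. Each query reads at most one of them. The decoder's output is therefore a randomized function of $T$ independent samples from $P^\theta$.

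Let $G_\theta$ be the set of texts $w\,u\,z\,z'$ that have the correct tag and satisfy
$$p^{\otimes n}(u)\le e^{-(\chi-\delta)n},\qquad
X:=\sum_{k=1}^L\mathbf 1\{z_k=i\}\big(\mathbf 1\{(u,z_{<k})\text{ is free}\}-\beta\big)\ge gL. \tag{7}$$

**The target usually lies in $G_\theta$.** Call a prefix *heavy* if its $P^\theta$-probability is at least $e^{-(\chi+3\delta/2)n}$. By Lemma B.1, with probability $1-o(1)$ the next-character laws of $\widehat P$ and $P^\theta$ differ by $o(1)$, uniformly over heavy prefixes. Consider a table with this property, and generate a text from $\widehat P^D$.

The increments $-\log p(u_k)$ are bounded, because only characters in $\operatorname{supp}p$ occur. While the prefix is heavy, continuity at $p$ gives them conditional mean $\chi+o(1)$. Stop at the first prefix that is not heavy. By Azuma's maximal inequality, with probability $1-o(1)$ the $k$th partial sum is within $\delta n$ of $\chi k$ for every $k\le n$ up to and including that time. This rules out stopping, and gives
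$$e^{-(\chi+\delta)n}\le p^{\otimes n}(u)\le e^{-(\chi-\delta)n}.$$

Since $L$ is constant, every supported extension of such a prefix $wu$ is heavy for large $H$. By continuity at $r$, the last $2L$ characters are then within $o(1)$ in TV of those obtained by applying $D$ to the conditionals of $P^\theta$.

The decoded string $u$ depends only on the $u$-components of the table, so it is independent of $\theta$. When $D$ is applied to the conditionals of $P^\theta$ after $wu$, each node visited therefore has a fresh fair coin. The terms of $X$ are independent, lie in $[-\beta,1-\beta]$, and have mean
$$\tfrac12d(1-\beta)-\tfrac12\beta=2g.$$
The tag is always correct. Hoeffding's inequality now yields
$$\mathbb E\,\widehat P^D(G_\theta)\ge1-e^{-2g^2L}-o(1). \tag{8}$$

**The decoder usually misses $G_\theta$.** Fix $u$ satisfying the first condition in (7). It appears in at least $k_0$ of the $T$ samples with probability at most $(Te^{-(\chi-\delta)n})^{k_0}\le e^{-k_0\delta n}$. By a union bound over $A^n$ strings, with probability $1-o(1)$ every such $u$ appears fewer than $k_0$ times.

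Condition on samples with this property and on the decoder's output. Only outputs $w\,u\,z\,z'$ satisfying the first condition in (7) matter. The likelihood of the samples factors over nodes and tags, so the coins and tags remain independent under the posterior.

If $(u,z)$ occurs in no sample, its tag is still uniform. The output tag is then correct with probability $A^{-L}$.

Otherwise, at least one sample follows the whole path $(u,z)$. Call a node on this path *exceptional* if some sample leaves the path there. There are fewer than $k_0$ exceptional nodes. At any other node with $z_k=i$, some number $j\ge1$ of samples arrive, and all of them emit $i$. The posterior probability that this node is free is
$$\frac{r_i^j}{1+r_i^j}\le\beta.$$
So $X$ is a sum of independent terms, each with range of length at most one, and its mean is at most $k_0\le gL/2$. Hoeffding's inequality gives $\Pr(X\ge gL)\le e^{-g^2L/2}$. Altogether,
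$$\Pr(\text{output}\in G_\theta)\le A^{-L}+e^{-g^2L/2}+o(1). \tag{9}$$

By (6), (8) and (9), the decoder's expected TV error exceeds $\varepsilon$ for large $H$. It therefore exceeds $\varepsilon$ on some model. Hence
$$\liminf_{H\to\infty}\frac{\log T_H(D,\varepsilon)}H\ge\frac{h(\chi-2\delta)}{h+\chi+2\delta}.$$
Let $\delta\downarrow0$, and take the supremum over $p$. □

### B.3 THE LOWER BOUND FOR DISCONTINUOUS RULES

Let $D$ be discontinuous at $p$. There is $g>0$ such that laws $q$ arbitrarily close to $p$ satisfy $\mathrm{TV}(D(p),D(q))\ge g$. Fix an integer $J\ge4/(1-\varepsilon)$, and consider $J$ consecutive segments of $L$ characters each.

Let $R_0=p^{\otimes JL}$. For $1\le j\le J$, let $R_j$ be the product law that uses $q$ on segment $j$ and $p$ elsewhere.

Some set of characters has probabilities under $D(p)$ and $D(q)$ that differ by at least $g$. Classify each segment by comparing the frequency of that set with the midpoint of the two probabilities. By Hoeffding's inequality, each classification errs with probability at most $e^{-g^2L/2}$. Choose $L$, depending only on $g$ and $J$, so that this is at most $J^{-2}$.

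Let $G_j$ be the event that segment $j$, and no other, is classified as coming from $D(q)$. These events are disjoint, and $R_j^D(G_j)\ge1-1/J$.

Take $w$ of length $H-JL$ with $M=M_{H-JL}$ tokenizations. Let $\mu_0$ emit a uniform tokenization of $w$, followed by a draw from $R_0$ in plain tokens. Choose $q$ so close to $p$ that
$$\widetilde R_j=R_0+M(R_j-R_0)$$
is a probability law for every $j$. This is possible because entries with $R_0=0$ are automatically nonnegative, and the finitely many others are positive for $q$ near $p$.

For a tokenization $x$ of $w$, define $\mu_{j,x}$ from $\mu_0$ by using $\widetilde R_j$ after $x$ alone. Its text is $w$ followed by a draw from exactly $R_j$. It differs from $\mu_0$ only at histories extending $x$.

Some $j$ has $Q_{\mu_0}(G_j)\le1/J$. Each query extends at most one tokenization of $w$. So for some $x$, a run on $\mu_0$ queries an extension of $x$ with probability at most $T/M$. For this pair,
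$$Q_{\mu_{j,x}}(G_j)\le1/J+T/M.$$
Accuracy on $\mu_{j,x}$ requires $1-2/J-T/M\le\varepsilon$. Therefore
$$T\ge\tfrac12(1-\varepsilon)M_{H-JL}=e^{(h-o(1))H}.$$
Together with Sections B.1 and B.2, this proves Theorem 4.1. □
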